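# A SHORT PROOF OF POLLARD'S CENTRAL LIMIT THEOREM FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollard (1982) showed that stochastically separable empirical processes obey a functional central limit theorem when the indexing class has a square integrable envelope and its entropy, taken uniformly over finite samples (repetitions allowed), satisfies a summability condition. This paper gives a short, self-contained proof. Chaining is applied once, to the positive parts of differences of functions in the class. The quantity to be estimated then reappears in its own upper bound with a coefficient of order $n^{-1/2}$, and can be subtracted. Neither a uniform law of large numbers nor a contraction principle is needed.

2020 *Mathematics subject classification*: primary 60 F 17; secondary 60 F 05.

*Keywords and phrases*: empirical process, Donsker class, uniform entropy, symmetrization, chaining.

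## Introduction

In this paper I give a simpler proof of the Main Theorem of Pollard (1982), the central limit theorem under a uniform entropy condition. A related theorem is due to Kolchinskii (1981).

Let $\xi_1,\xi_2,\dots$ be drawn independently from a distribution $P$ on $(\mathcal X,\mathcal A)$, let $P_n$ be the empirical measure of the first $n$ of them, and put $X_n=n^{1/2}(P_n-P)$. As in Pollard's paper, $Pf$ stands for an integral, $\mathbf P$ for expectation, and a set for its indicator function. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(P)$ and $L^2(P_n)$. The theorem gives conditions on a class $\mathcal F$ of square integrable functions under which $X_n$ converges in distribution, for the uniform metric over $\mathcal F$, to a centred gaussian process $X$ with

$$\operatorname{cov}[X(f),X(f')]=P(ff')-(Pf)(Pf'). \tag{1}$$

The task is to show that $X_n(f-f')$ is uniformly small when $\|f-f'\|$ is small. Symmetrization and chaining deliver a bound in terms of the wrong norm, $\|\cdot\|_n$. One must still show that differences which are small for $P$ are uniformly small for $P_n$. The proofs I know do this by a separate empirical process argument for an auxiliary class of functions.

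Pollard (1982, Theorem 12) proves a uniform law of large numbers for the squares $(f-f')^2$, which takes a second symmetrization and a second covering argument. The standard textbook proof (van der Vaart and Wellner 1996, Theorem 2.5.2) bounds the covering numbers of the squares and invokes a Glivenko-Cantelli theorem. A recent account of the theorem is in Sen (2026, Section 11.2).

The two arguments closest to mine each supply one of its ideas. Pollard (1989, Section 4), whose argument I describe from memory, truncates the envelope so as to bound empirical second moments by empirical first moments. He controls the latter by a further application of his maximal inequality, to a class of absolute values. Van der Vaart and Wellner (2011, Theorem 2.1), building on Giné and Koltchinskii (2006), make the empirical radius of a bounded class appear in its own upper bound. To do so they symmetrize the squares, apply the contraction principle and desymmetrize, after which they solve a nonlinear inequality. Chernozhukov, Chetverikov and Kato (2014) extend that method to square integrable envelopes with the help of the Hoffmann-Jørgensen inequality. For indicator functions, which equal their squares, such self-referring bounds are familiar; see Massart and Nédélec (2006).

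My observation is that no auxiliary class is needed if one works from the start with the positive parts $g=(f-f')^+$. They are as easy to cover as the differences, and they determine the differences. Being nonnegative, they also satisfy

$$P_n|g|=Pg+n^{-1/2}X_n(g). \tag{2}$$

Their empirical size is therefore governed by the very supremum that is being estimated. The whole of the second argument is replaced by (2), one pointwise inequality and a subtraction. What remains is one symmetrization and one chaining sum, both classical.

The proof proper occupies Section 5. Sections 2 to 4 contain the definitions and the standard preliminaries. I prove these too, so that no result from the theory of empirical or gaussian processes is assumed. The only limit theorems for sums that I use are the ordinary strong law and the multivariate central limit theorem.

## 2. Convergence in distribution

Throughout, the underlying probability space is complete, and $\mathcal F$ is a nonempty class of measurable functions with an *envelope* $F$ in $L^2(P)$: a real measurable function such that $|f|\le F$ for all $f$ in $\mathcal F$. The paths of $X_n$ then lie in the space $B(\mathcal F)$ of bounded real functions on $\mathcal F$, which carries the uniform metric $d$. Let $C(\mathcal F)$ consist of the members of $B(\mathcal F)$ that are uniformly continuous for $\|\cdot\|$. The closed balls with centres in $C(\mathcal F)$ generate a $\sigma$-field $\mathcal K$ on $B(\mathcal F)$.

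*Stochastic separability* of $X_n$ means that there is a countable dense subclass $\mathcal F_0$ with the following property. Outside one null set, each $f$ in $\mathcal F$ is the $\|\cdot\|$-limit of a sequence $\{f_k\}$ in $\mathcal F_0$, possibly depending on the sample point, along which $X_n(f_k)\to X_n(f)$. By taking a union, I may use the same $\mathcal F_0$ for all $n$. The distance from $X_n$ to a member of $C(\mathcal F)$ is then almost surely a supremum over $\mathcal F_0$, so $X_n$ is $\mathcal K$-measurable. The same goes for any process with paths in $C(\mathcal F)$.

**1 DEFINITION** (Pollard 1982). The class $\mathcal F$ is a *Donsker class* for $P$ when

(i) each $X_n$ is stochastically separable;

(ii) some centred gaussian process $X$ with covariance (1) has its paths in $C(\mathcal F)$;

(iii) $\mathbf Ph(X_n)\to\mathbf Ph(X)$ whenever $h$ is a real function on $B(\mathcal F)$ that is bounded, continuous and $\mathcal K$-measurable.

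The next result is the usual equicontinuity criterion (compare Dudley 1978), in a form suited to expectations. Put

$$w(x,\delta)=\sup\{|x(f)-x(f')| : f,f'\in\mathcal F_0,\ \|f-f'\|<\delta\}.$$

**2 THEOREM.** *Suppose that each $X_n$ is stochastically separable, that $\mathcal F$ is totally bounded for $\|\cdot\|$, and that*

$$\gamma(\delta)=\limsup_n\mathbf Pw(X_n,\delta)\to0\quad\text{as }\delta\to0. \tag{3}$$

*Then $\mathcal F$ is a Donsker class for $P$.*

PROOF. Take a centred gaussian process $X$ with covariance (1) on the countable set $\mathcal F_0$. Consider finitely many of the pairs entering $w(\cdot,\delta)$. By the multivariate central limit theorem and Fatou's lemma, the maximum of $|X(f)-X(f')|$ over these pairs has expectation at most $\gamma(\delta)$. Monotone convergence gives $\mathbf Pw(X,\delta)\le\gamma(\delta)$.

Since $w(X,\delta)$ is monotone in $\delta$, it follows that almost all paths are uniformly continuous on $\mathcal F_0$. Replace the others by zero, and extend to $\mathcal F$ by continuity. Total boundedness makes the paths bounded. The extension is centred gaussian with covariance (1), because that covariance is continuous for $\|\cdot\|$. This proves (ii).

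Given $h$ as in (iii), put $h_L(x)=\inf_y[h(y)+Ld(x,y)]$. These functions are bounded and $L$-Lipschitz, and they increase to $h$ as $L\to\infty$. Choose a map $\pi:\mathcal F\to\mathcal F_0$ with finite range such that $\|f-\pi f\|<\delta$ for all $f$. Separability gives $d(X_n,X_n\circ\pi)\le w(X_n,\delta)$ almost surely, and continuity gives the same for $X$. Hence

$$\mathbf Ph(X_n)\ge\mathbf Ph_L(X_n\circ\pi)-L\,\mathbf Pw(X_n,\delta).$$

Now $h_L(X_n\circ\pi)$ is a bounded continuous function of finitely many coordinates of $X_n$, so

$$\liminf_n\mathbf Ph(X_n)\ge\mathbf Ph_L(X\circ\pi)-L\gamma(\delta)\ge\mathbf Ph_L(X)-2L\gamma(\delta).$$

(The variable $h_L(X)$ is measurable, as the limit of $h_L(X\circ\pi)$ when $\delta\to0$.) Let $\delta\to0$ and then $L\to\infty$ to get $\liminf\mathbf Ph(X_n)\ge\mathbf Ph(X)$. The same inequality for $-h$ completes the proof.

## 3. The entropy condition

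**3 DEFINITION.** For a finite list $S$ of points of $\mathcal X$, repetitions allowed, let $N(\delta,S)$ be the least size of a subclass of $\mathcal F$ that contains, for each $f$ in $\mathcal F$, a function $\phi$ with

$$\sum_{x\in S}[f(x)-\phi(x)]^2\le\delta^2\sum_{x\in S}F(x)^2.$$

The *entropy* of $\mathcal F$ is $H(\delta)=\sup_S\log N(\delta,S)$.

I shall use the definition only with $S=(\xi_1,\dots,\xi_n)$. It then says that $\mathcal F$ is covered by at most $\exp H(\delta)$ closed $\|\cdot\|_n$-balls of radius $\delta\|F\|_n$.

**4 MAIN THEOREM** (Pollard 1982, Theorem 7). *Suppose that*

(i) *each $X_n$ is stochastically separable;*

(ii) *the envelope satisfies $PF^2<\infty$;*

(iii) $\sum_{j\ge1}2^{-j}H(2^{-j})^{1/2}<\infty$.

*Then $\mathcal F$ is a Donsker class for $P$.*

Pollard calls $S$ a finite subset, but his proof counts repeated observations with their multiplicities: compare his displays (3) and (6). Definition 3 makes this convention explicit. If only distinct points are admitted in $S$, the proof below stands unchanged whenever the observations are almost surely distinct. For general $P$ that reading would make the theorem false, as the next example shows. The example plays no part in the proof.

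**5 EXAMPLE.** On the positive integers take $F(k)=2^k$ and $P\{k\}=c4^{-k}k^{-2}$, where $c$ is a normalizing constant. Let $\mathcal F=\{FC: C\text{ finite}\}$. This class is countable, and $PF^2<\infty$. If $S$ consists of distinct points, the largest being $s$, approximate $FC$ by its restriction to $[s-j,s]$. There are at most $2^{j+1}$ such approximations, and the squared errors over $S$ sum to at most $4^{s-j}\le4^{-j}\sum_SF^2$. Thus (iii) holds for the entropy over distinct points.

With independent standard normal variables $\eta_k$, put $W(f)=\sum_kP\{k\}^{1/2}f(k)\eta_k$. The process $W(f)-W(1)Pf$ has covariance (1). It is almost surely unbounded, because $|Pf|\le PF$ while $\sup_CW(FC)=c^{1/2}\sum_k\eta_k^+/k=\infty$. As $\mathcal F$ is countable, no version has bounded paths.

One hypothesis of Theorem 2 can be checked at once, by a standard packing argument.

**6 LEMMA.** *Under conditions* (ii) *and* (iii), *$\mathcal F$ is totally bounded for $\|\cdot\|$.*

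PROOF. Suppose $f_1,\dots,f_m$ in $\mathcal F$ are pairwise more than $2\delta\|F\|$ apart. Apply the strong law to $F^2$ and to the finitely many functions $(f_k-f_l)^2$. It yields a sample for which all the distances $\|f_k-f_l\|_n$ with $k\ne l$ exceed $2\delta\|F\|_n$. No ball of radius $\delta\|F\|_n$ holds two of the functions, so $m\le\exp H(\delta)<\infty$. A maximal such family approximates every member of $\mathcal F$ within $2\delta\|F\|$.

## 4. Symmetrization

Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of the sample, and define

$$R_n(g)=n^{-1/2}\sum_{i=1}^n\sigma_ig(\xi_i).$$

Write $\mathbf P_\sigma$ for the average over the signs with the sample held fixed. Both lemmas of this section are classical; see van der Vaart and Wellner (1996, Sections 2.2 and 2.3). Comparison with a second sample goes back, in this setting, to Vapnik and Červonenkis (1971).

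**7 LEMMA.** *For a countable class $\mathcal G$ of measurable functions with an integrable envelope,*

$$\mathbf P\sup_{\mathcal G}|X_n(g)|\le2\,\mathbf P\sup_{\mathcal G}|R_n(g)|.$$

PROOF. Let $\{\xi_i'\}$ be a copy of the sample, independent of everything else. Then $X_n(g)$ is the conditional expectation, given the first sample, of $n^{-1/2}\sum_i[g(\xi_i)-g(\xi_i')]$. The left side is therefore at most

$$\mathbf P\sup_{\mathcal G}\Big|n^{-1/2}\sum_i[g(\xi_i)-g(\xi_i')]\Big|.$$

Exchange $\xi_i$ with $\xi_i'$ whenever $\sigma_i=-1$. This preserves the joint distribution of the samples and multiplies the $i$th bracket by $\sigma_i$. Now use the triangle inequality.

**8 LEMMA.** *If $\|g_k\|_n\le b$ for $k=1,\dots,m$, then*

$$\mathbf P_\sigma\max_k|R_n(g_k)|\le b\,(2\log 2m)^{1/2}.$$

PROOF. From $\cosh u\le\exp(u^2/2)$ comes $\mathbf P_\sigma\exp(\pm tR_n(g_k))\le\exp(t^2b^2/2)$. By Jensen's inequality,

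$$\exp\Big(t\,\mathbf P_\sigma\max_k|R_n(g_k)|\Big)\le\sum_{k,\pm}\mathbf P_\sigma\exp(\pm tR_n(g_k))\le2m\exp(t^2b^2/2).$$

Take logarithms, divide by $t$, and take the infimum over $t>0$.

## 5. Proof of the main theorem

By Theorem 2 and Lemma 6, only (3) remains to be proved. Fix $n$ and $\delta$, and put

$$\mathcal G=\{(f-f')^+: f,f'\in\mathcal F_0,\ \|f-f'\|<\delta\},$$

$$Z=\mathbf P\sup_{\mathcal G}|X_n(g)|,\qquad \rho=\sup_{\mathcal G}\|g\|_n.$$

Each $g$ in the countable class $\mathcal G$ satisfies $0\le g\le2F$ and $Pg\le\delta$. In particular $Z\le4n^{1/2}PF<\infty$. Because $f-f'=(f-f')^+-(f'-f)^+$,

$$\mathbf Pw(X_n,\delta)\le2Z. \tag{4}$$

I shall bound $Z$ in terms of $\rho$, and then $\rho$ in terms of $Z$.

The first bound is the chaining argument of Dudley (1967). Put $H_j=H(2^{-j})$, a nondecreasing sequence, and

$$a_j=(2+8H_j)^{1/2},\qquad T_r=\sum_{j\ge r}2^{-j}a_j.$$

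Condition (iii) implies that $T_r\to0$ as $r\to\infty$.

Hold the sample fixed. For each $j$, Definition 3 provides approximations $f_j$ to the functions $f$ in $\mathcal F$, at most $\exp H_j$ of them distinct, with $\|f-f_j\|_n\le2^{-j}\|F\|_n$. For each $g$ in $\mathcal G$ select one representation $g=(f-f')^+$, and set $g_j=(f_j-f_j')^+$. Since $|u^+-v^+|\le|u-v|$,

$$\|g-g_j\|_n\le2\cdot2^{-j}\|F\|_n,\qquad\|g_j-g_{j-1}\|_n\le6\cdot2^{-j}\|F\|_n.$$

In particular $g_j\to g$ at each observation, so that for every $r\ge1$

$$R_n(g)=R_n(g_r)+\sum_{j>r}R_n(g_j-g_{j-1}).$$

As $g$ varies, there are at most $\exp(2H_r)$ functions $g_r$ and at most $\exp(4H_j)$ functions $g_j-g_{j-1}$. Lemma 8, applied to each term, gives

$$\mathbf P_\sigma\sup_{\mathcal G}|R_n(g)|\le a_r\big(\rho+2\cdot2^{-r}\|F\|_n\big)+6\|F\|_n\sum_{j>r}2^{-j}a_j\le a_r\rho+6T_r\|F\|_n.$$

The two ends of this inequality are measurable functions of the sample, however the approximations were selected. Integrate, using Lemma 7 and $\mathbf P\|F\|_n\le\|F\|$, to obtain

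$$Z\le2a_r\,\mathbf P\rho+12T_r\|F\|. \tag{5}$$

The second bound uses positivity. For any $M>0$, the inequalities $0\le g\le2F$ imply

$$g^2\le Mg+4F^2\{2F>M\}.$$

Apply $P_n$, substitute $P_ng=Pg+n^{-1/2}X_n(g)$, and take the supremum and then the expectation:

$$\mathbf P\rho^2\le M(\delta+n^{-1/2}Z)+4PF^2\{2F>M\}. \tag{6}$$

Now let $\varepsilon>0$ be given. Choose $r$ so that $12T_r\|F\|\le\varepsilon$. Put $\lambda=a_r^2/\varepsilon$, which makes $2a_r\rho\le\varepsilon+\lambda\rho^2$. By condition (ii), choose $M$ so that $4\lambda PF^2\{2F>M\}\le\varepsilon$. The constant $K=\lambda M$ depends on neither $n$ nor $\delta$, and (5) and (6) combine to give

$$Z\le3\varepsilon+K\delta+Kn^{-1/2}Z.$$

For $n\ge4K^2$ the last term is at most $Z/2$. Subtracting it leaves $Z\le6\varepsilon+2K\delta$. By (4),

$$\gamma(\delta)\le12\varepsilon+4K\delta.$$

Let $\delta\to0$ and then $\varepsilon\to0$. This establishes (3), and with it the Main Theorem.

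## References

V. Chernozhukov, D. Chetverikov and K. Kato (2014), 'Gaussian approximation of suprema of empirical processes', *Ann. Statist.* **42**, 1564–1597.

R. M. Dudley (1967), 'The sizes of compact subsets of Hilbert space and continuity of Gaussian processes', *J. Functional Analysis* **1**, 290–330.

R. M. Dudley (1978), 'Central limit theorems for empirical measures', *Ann. Probability* **6**, 899–929.

E. Giné and V. Koltchinskii (2006), 'Concentration inequalities and asymptotic results for ratio type empirical processes', *Ann. Probability* **34**, 1143–1216.

V. I. Kolchinskii (1981), 'On the central limit theorem for empirical measures', *Teor. Veroyatnost. i Mat. Statist.* **24**, 63–75.

P. Massart and É. Nédélec (2006), 'Risk bounds for statistical learning', *Ann. Statist.* **34**, 2326–2366.

D. Pollard (1982), 'A central limit theorem for empirical processes', *J. Austral. Math. Soc. (Series A)* **33**, 235–248.

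D. Pollard (1989), 'Asymptotics via empirical processes', *Statist. Sci.* **4**, 341–366.

B. Sen (2026), *A gentle introduction to empirical process theory and applications* (lecture notes, revised December 2026), arXiv:2612.41836.

A. W. van der Vaart and J. A. Wellner (1996), *Weak convergence and empirical processes* (Springer).

A. W. van der Vaart and J. A. Wellner (2011), 'A local maximal inequality under uniform entropy', *Electron. J. Statist.* **5**, 192–203.

V. N. Vapnik and A. Ya. Červonenkis (1971), 'On the uniform convergence of relative frequencies of events to their probabilities', *Theor. Probability Appl.* **16**, 264–280.
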